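# How Long Before a Good Recommendation: Sharp Rates and Burn-in for Simple Regret in Logistic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the simple regret of $d$-dimensional logistic bandits at finite budgets. Liu et al. (2026) identified the first-order rate $d/\sqrt{\kappa_*T}$ up to logarithmic factors, where $1/\kappa_*$ is the reward variance of the best action. For general action sets, existing guarantees reach this rate only after a burn-in of order $d^2\kappa$ or more, where $\kappa\asymp e^S$ and $S$ bounds the parameter norm. We give a deterministic algorithm with simple regret

$$O\Big(\frac{d}{\sqrt{\kappa_*T}}\Big)+\tilde O\Big(\frac{d^2\sqrt{\kappa/\kappa_*}}{T}\Big).$$

The first term contains no logarithm and no power of $S$, so it is optimal up to a universal constant. A new lower bound shows that both the square root and the factor $d^2$ in the second term are necessary. A randomized variant adapts to low dimension, where the second term is only polynomial in $S$. Together these results determine the minimax sample complexity in every dimension $d\ge2$, up to factors polylogarithmic in $\kappa$, $d$ and the inverse accuracy.

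## 1 Introduction

In a logistic bandit (Filippi et al., 2010), playing an action $a\in\mathbb R^d$ yields a binary reward with mean $\mu(a^\top\theta_*)$, where $\mu$ is the sigmoid and $\theta_*$ is unknown. Under the simple-regret criterion (Bubeck et al., 2009), the learner experiments for $T$ rounds and is then charged for the suboptimality of one recommended action.

Liu et al. (2026) proved a lower bound of order $d/\sqrt{\kappa_*T}$ for this problem and analyzed an algorithm, MULog, that approaches it. Two gaps remain. The leading term of their formal upper bound carries logarithms and powers of $S$. Their second term, of order $(d\kappa)^{3/2}T^{-3/4}\kappa_*^{-1/2}$, dominates until $T\approx d^2\kappa^6$. Since $\kappa$ is exponential in $S$, the second gap is much the larger.

Some burn-in is unavoidable, because a good action can hide among many actions that almost never pay. How long must the search last? Existing general analyses allow every action tried during the search to have logit near $-S$. We show that a learner can always do better. Any action set contains $d+1$ actions, computable without data, one of which has logit at least $(z_*-S)/2$, where $z_*$ is the best logit in the set. Thus one can get halfway from the worst possible logit to the best at no cost, and halving the exponent turns $\kappa$ into $\sqrt\kappa$. Our lower bound shows that in high dimension one cannot get further.

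The table gives the budget from which each guarantee is of its leading order when $z_*=0$, omitting logarithms and powers of $S$.

| Method | Budget |
|---|---|
| MULog (Liu et al., 2026) | $d^2\kappa^6$ |
| Online-to-batch conversion of Abeille et al. (2021) or Lee et al. (2024) | $d^2\kappa^2$ |
| Methods with a warm-up (Jun et al., 2021; Mason et al., 2022; Faury et al., 2022) | $d^2\kappa$ |
| **Theorem 3** | $d^2\sqrt\kappa$ |
| **Lower bound (Theorem 1)** | $d^2\sqrt\kappa$ |

For cumulative regret, Faury et al. (2020) confined $\kappa$ to an additive term of order $d^2\kappa$. Abeille et al. (2021) obtained the leading term $d\sqrt{T/\kappa_*}$, and Lee et al. (2024) removed its powers of $S$. The additive dependence on $\kappa$ persists in the localized analysis of Bakhtiari et al. (2026). Abeille et al. (2021) and Mason et al. (2022) reduce it for particular action sets, but we know of no earlier result that lowers the exponent of $\kappa$ for all of them. Our search stage accepts and rejects actions by their observed variance, as the warm-up of Mason et al. does. The new ingredient is the choice of actions to test.

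Dong et al. (2019) and Jun et al. (2021) constructed hidden-action instances that need exponentially many samples. Our lower bounds combine that idea with the shifted hypercube of Liu et al. (2026). The inner-product estimates behind the fragility dimension of Dong et al. are the closest precedent we know for Lemmas 3 and 4. Rajaraman et al. (2023) used mutual information to bound burn-in costs in ridge bandits, and we use it for the same purpose.

**The paper makes three contributions.** **First,** we prove that regret of the order of the optimal reward can persist for $d^2e^{(S-z_*)/2}/S^4$ rounds, up to a constant, and we give a companion bound for every dimension. **Second,** we give a deterministic algorithm, NormScout, that attains this burn-in up to polylogarithmic factors and the rate $d/\sqrt{\kappa_*T}$ up to a constant. **Third,** we give a randomized algorithm, MixScout, and use it to characterize the minimax sample complexity.

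## 2 Preliminaries

This section fixes notation and states the one estimation lemma that the algorithms need.

### 2.1 Notation

We write $\mathbb B_d(r)$ for the Euclidean ball of radius $r$ in $\mathbb R^d$, $\mathbb S^k$ for the unit sphere in $\mathbb R^{k+1}$, and $\|x\|_V^2=x^\top Vx$. The pseudoinverse of $W$ is $W^+$. The set of probability measures on $K$ is $\mathcal M_1(K)$, and $\mathrm{kl}$ is the binary relative entropy. The letters $c,C$ denote positive universal constants.

### 2.2 Problem Setup

We identify actions with their features. The action set $\mathcal A\subseteq\mathbb B_d(1)$ is known, and we take it to be compact so that maxima exist. The parameter satisfies $\|\theta_*\|\le S$ for a known $S>0$. A pull of $a$ returns an independent Bernoulli variable with mean $p(a)=\mu(a^\top\theta_*)$, where $\mu(x)=1/(1+e^{-x})$.

Fix an optimal action $a_*$, and put $z_*=a_*^\top\theta_*$ and $\mu_*=\mu(z_*)$. The simple regret of a recommendation $\hat a$ is $\mathfrak R=\mu_*-p(\hat a)$. Define

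$$\kappa_*=\frac1{\dot\mu(z_*)},\qquad \kappa=\frac1{\dot\mu(S)},\qquad p_0=\mu\Big(\frac{z_*-S}2\Big).$$

Liu et al. define $\kappa$ as the supremum of $1/\dot\mu(a^\top\theta)$ over $a\in\mathcal A$ and $\theta\in\mathbb B_d(S)$. The definitions agree once the problem is rescaled so that the longest feature has norm one.

We use the elementary facts

$$\mu(x)\le e^{|x-y|}\mu(y),\qquad \dot\mu(x)\le e^{|x-y|}\dot\mu(y),\qquad \mathrm{kl}(\mu(y),\mu(x))=\int_x^y(s-x)\dot\mu(s)\,ds. \tag{1}$$

Since $e^{|x|}\le1/\dot\mu(x)\le4e^{|x|}$ and $\frac12\min\{1,e^x\}\le\mu(x)\le\min\{1,e^x\}$, we also have

$$\tfrac14\sqrt{\kappa/\kappa_*}\le \mu_*/p_0\le4\sqrt{\kappa/\kappa_*}. \tag{2}$$

### 2.3 Logit estimation

The *empirical logit* of an action with sample mean $\hat p$ is $\mu^{-1}(\hat p)$. We set it to zero if $\hat p\in\{0,1\}$.

**Lemma 1.** *Suppose that $k$ fixed actions, each with reward variance at least $\sigma$, are pulled $n$ times each. Let $\xi\in\mathbb R^k$ be the vector of errors of their empirical logits. If $x>0$ and $\eta^2:=12(k+x)/(n\sigma)<1$, then $\|\xi\|\le\eta$ with probability at least $1-e^{-x}$.*

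## 3 Main Results

We state the lower bounds first, followed by a deterministic and a randomized algorithm. Proofs not given here are in the appendices.

### 3.1 Lower Bounds

All our hard instances have the following form. Let $d\ge2$, $-S<z\le S$ and $(z-S)/2\le m<z$. Put $\Delta=z-m$ and $s=|m|+\Delta$. For $u,v$ in a compact set $U\subseteq\mathbb S^{d-2}$, let

$$a_u=s^{-1/2}\big(\sqrt{|m|},\sqrt\Delta\,u\big),\qquad \theta_v=s^{1/2}\big(\operatorname{sgn}(m)\sqrt{|m|},\sqrt\Delta\,v\big). \tag{3}$$

Then $a_u^\top\theta_v=m+\Delta u^\top v$, $\|a_u\|=1$, and $\|\theta_v\|=s=\max\{z,z-2m\}\le S$. On the action set $\{a_u:u\in U\}$, every $\theta_v$ has optimal logit $z$.

Liu et al. take $U$ to be a hypercube and $\Delta$ small. We take $\Delta$ large, so that almost all actions lie on a plateau at logit $m$, far below the optimum.

**Theorem 1 (Plateau lower bound).** *Let $z\le S$, $(z-S)/2\le m\le z-2$ and $n=d-1\ge40S^3$. Take $U=\{\pm n^{-1/2}\}^n$ in (3). If*

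$$T\le\frac{n^2}{44\,\Delta^4\,\dot\mu(m)},$$

*then for every learner there is a $v\in U$ under which $\mathfrak R\ge\mu(z)-\mu(m+1)$ with probability at least $1/2$. In particular, if $z\ge4-S$, the choice $m=(z-S)/2$ gives $\mathfrak R\ge\mu_*/6$ with probability at least $1/2$ whenever $T\le n^2/(44S^4p_0)$.*

At the largest such budget, (2) shows that the regret is at least $c\,d^2\sqrt{\kappa/\kappa_*}/(S^4T)$. For $z=0$, the regret stays constant for order $d^2\sqrt\kappa/\log^4\kappa$ rounds.

In low dimension there is less room to hide an action. For $|z|\le S$, the relevant quantity is the minimal energy

$$\mathcal E_k(z,S)=\min_{\nu\in\mathcal M_1(\mathbb S^k)}\iint\mu\Big(\frac{z-S}2+\frac{z+S}2\,u^\top v\Big)\,\nu(du)\,\nu(dv).$$

The minimum exists by weak compactness. The integrand is nondecreasing and uniformly Lipschitz in $z$, so $\mathcal E_k$ is nondecreasing and continuous in $z$.

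**Lemma 2.** *Let $S\ge1$, $|z|\le S$ and $k\ge1$.*

*(a) $\mathcal E_k\ge\mu\big(\frac{z-S}2\big)/(e(1+S))$.*

*(b) $\mathcal E_{k-1}\le7\sqrt S\,\mathcal E_k$, and $\mathcal E_k\ge\frac12\mu(z)(49S)^{-k/2}$.*

*(c) If $z\le0$, then $\mathcal E_k$ is within a factor $2$ of $\mathbb E\exp\big(\frac{z-S}2+\frac{z+S}2u_1\big)$, with $u$ uniform on $\mathbb S^k$.*

**Theorem 2 (Energy lower bound).** *Let $d\ge2$ and $-S<z\le S$, and suppose $\mathcal E:=\mathcal E_{d-2}(z,S)\le\mu(z)/32$. There is a family of the form (3) such that every learner with $T\le1/(16\mathcal E)$ has $\mathfrak R\ge\mu(z)/2$ with probability at least $1/2$ on some member of the family.*

### 3.2 Minimum-Norm Scouting: Deterministic Algorithm NormScout

Let $B\subseteq\mathbb B_d(1)$ be nonempty and compact, and let $c_B$ be the point of $\operatorname{conv}B$ nearest the origin. By Carathéodory's theorem, $c_B$ is a convex combination of at most $d+1$ points of $B$. We call these points the *scouts* of $B$.

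**Lemma 3 (Reflection lemma).** *For every $\theta\in\mathbb B_d(S)$, some scout $b$ of $B$ satisfies*

$$b^\top\theta\ge\tfrac12\Big(\max_{a\in B}a^\top\theta-S\Big).$$

*Proof.* Optimality of $c_B$ gives $a^\top c_B\ge\|c_B\|^2$ for all $a\in B$. Hence

$$\|a-2c_B\|^2=\|a\|^2-4\big(a^\top c_B-\|c_B\|^2\big)\le1,$$

and so $a^\top\theta-2c_B^\top\theta\le S$. Some scout satisfies $b^\top\theta\ge c_B^\top\theta$. ∎

The algorithm applies the lemma to the actions whose logits it cannot yet predict. While $a_*$ is among them, some scout has mean at least $p_0$. That scout is either nearly certain to pay, in which case it is a good recommendation, or it supplies a measurable new direction. Put

$$\Lambda=\log\frac{100(S+1)T}\delta,\qquad \lambda=\frac1{64(S+1)^2}.$$

---

**Algorithm 1.** The inputs are $T,S,\delta$, a threshold $\rho$ and a scouting rule. If $\rho>1$, recommend any action. Every step uses fresh samples.

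**Stage 1 (search).** Set $V=\lambda I$. While $B=\{a\in\mathcal A:\|a\|_{V^{-1}}\ge1\}$ is nonempty:

1. Obtain a list of actions in $B$ from the scouting rule. Pull each $n_1=\lceil12\Lambda/\rho\rceil$ times, with sample means $\hat p(b)$.
2. If some $b$ has $1-\hat p(b)<\rho/2$, stop and recommend $b$.
3. Otherwise, if some $b$ has $\hat p(b)\ge\rho/2$, *accept* one such $b$ and set $V\leftarrow V+bb^\top$. If there is none, leave the loop.

**Stage 2 (localization).** Pull each accepted action $b_1,\dots,b_N$ exactly $n_2=\lceil2^{16}d\Lambda/\rho\rceil$ times, with empirical logits $\hat z_i$. Set

$$\hat\theta=V^{-1}\sum_i\hat z_ib_i,\qquad D=\{a\in\mathcal A:\|a\|_{V^{-1}}\le1\}.$$

If $D$ is empty, recommend any action. Otherwise let $G=\{a\in D:a^\top\hat\theta\ge\max_{a'\in D}a'^\top\hat\theta-\frac12\}$.

**Stage 3 (refinement).** Choose $g_1,\dots,g_{2d}\in G$ such that $W=\sum_ig_ig_i^\top$ has range $\operatorname{span}G$ and $\|a\|_{W^+}\le1$ on $G$ (Lemma 5). Pull each $n_3=\lfloor T/(4d)\rfloor$ times, with empirical logits $\tilde z_i$. Recommend a maximizer over $G$ of $a^\top W^+\sum_i\tilde z_ig_i$.

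---

NormScout is Algorithm 1 with the scouts defined above and $\rho=2^{20}d^2\Lambda^2/T$. For a finite action set, finding the scouts is a convex quadratic program, and the $g_i$ can be found by local search. Write

$$\mathfrak r=88\sqrt{\frac{d\,(2d+\log(2/\delta))}{\kappa_*T}}.$$

**Theorem 3 (NormScout simple regret bound).** *Let $T\ge1$ and $\delta\in(0,1)$. NormScout uses at most $T$ pulls and satisfies the following.*

*(i) If $\rho\le\max\{p_0,\min_ap(a)\}$, then with probability at least $1-\delta$,*

$$\mathfrak R\le\max\big\{\mathfrak r,\ \rho\,\mathbb I\{1-\mu_*<\rho\}\big\}. \tag{4}$$

*(ii) For every $T$, with probability at least $1-\delta$,*

$$\mathfrak R\le88\sqrt{\frac{d\,(2d+\log(2/\delta))}{\kappa_*T}}+\frac{2^{22}d^2\Lambda^2}T\sqrt{\frac\kappa{\kappa_*}}.$$

*(iii) If $\delta=1/T$ and $T\ge2^{21}d^2\Lambda^2\sqrt{\kappa\kappa_*}$, then $\mathbb E\,\mathfrak R\le160\,d/\sqrt{\kappa_*T}$.*

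For $d\ge2$, each $\kappa_*\ge4$ and $T\ge\kappa_*(d-1)^2$, Liu et al. give a family on which the minimax expected regret is at least $d/(32e^5\sqrt{\kappa_*T})$. Part (iii) matches this up to a universal constant.

Some earlier results, including the lower bound of Jun et al. (2021), are stated in terms of $\kappa_{\mathcal A}=\max_a1/\dot\mu(a^\top\theta_*)$, which can be much smaller than $\kappa$. By part (i), our burn-in is also at most $\tilde O(d^2\kappa_{\mathcal A})$. It can be far smaller: the family in Theorem 1 with $z=0$ and $m=-S/2$ has $\kappa_{\mathcal A}=\kappa$.

### 3.3 Randomized Algorithm MixScout

Lemma 3 does not use the dimension. Random scouts can exploit it.

**Lemma 4 (Maximin lemma).** *For every nonempty compact $B\subseteq\mathbb B_d(1)$ and $|z|\le S$, there is a $\pi_{B,z}\in\mathcal M_1(B)$ such that*

$$\int\mu(a^\top\theta)\,\pi_{B,z}(da)\ge\tfrac12\mathcal E_d(z,S)$$

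*for all $\theta\in\mathbb B_d(S)$ with $\max_{a\in B}a^\top\theta\ge z$.*

MixScout is Algorithm 1 with $\rho=2^{20}d^2\Lambda^3/T$ and the following scouting rule. Let $z_\rho$ be the least $z\in[-S,S]$ with $\mathcal E_d(z,S)\ge4\rho$. If there is none, recommend any action. Given $B$, draw $\lceil\Lambda/\rho\rceil$ independent actions from $\pi_{B,z_\rho}$ and pull each once. List the first $\lceil2\Lambda\rceil$ that return reward one, or all of them if there are fewer.

**Theorem 4 (MixScout simple regret bound).** *Let $S\ge1$. MixScout uses at most $T$ pulls. If $\rho\le\mathcal E_d(z_*,S)/4$, then (4) holds with probability at least $1-\delta$. For every $T$, with probability at least $1-\delta$,*

$$\mathfrak R\le\mathfrak r+\frac{4\rho\,\mu_*}{\mathcal E_d(z_*,S)}\le\mathfrak r+8\rho\,(49S)^{d/2}.$$

For fixed $d$, the dependence on $\kappa$ is therefore polylogarithmic on every action set.

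To combine the bounds, let $T^*(d,S,z,\epsilon)$ be the least $T\ge1$ with the following property. For every action set, some $T$-round learner has $\mathbb P(\mathfrak R>\epsilon)\le1/3$ under every $\theta_*\in\mathbb B_d(S)$ with optimal logit $z$.

**Theorem 5 (Minimax sample complexity).** *Let $d\ge2$, $4-S\le z\le S$ and $0<\epsilon\le\mu(z)/1000$. Put*

$$\Gamma=d^2\Big(\frac{\dot\mu(z)}{\epsilon^2}+\frac1\epsilon+\frac1{\mathcal E_d(z,S)}\Big).$$

*Then $cS^{-7}\Gamma\le T^*\le C\,\Gamma\log^3(S\Gamma)$. If $d-1\ge40S^3$, then also*

$$cS^{-4}\Gamma'\le T^*\le C\,\Gamma'\log^2(S\Gamma'),\qquad \Gamma'=d^2\Big(\frac{\dot\mu(z)}{\epsilon^2}+\frac1\epsilon+e^{(S-z)/2}\Big).$$

Since $S\le\log\kappa$, the gaps are polylogarithmic in $\kappa$, $d$ and $1/\epsilon$. Neither algorithm needs to know $z$.

## 4 Conclusions

The first-order simple regret of logistic bandits is $d/\sqrt{\kappa_*T}$, with no logarithmic correction. The worst-case cost of the initial search is governed by $\sqrt{\kappa/\kappa_*}$ in high dimension, and by a spherical energy in general.

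Several questions remain. We have not determined the exact powers of $S$ in the burn-in, and Lemma 2(c) evaluates the energy only for $z\le0$. We do not claim that MixScout is computationally efficient, and we have neither optimized constants nor run experiments. Our guarantees are worst-case over fixed action sets. Small action sets, or those with the informative low-reward actions studied by Liu et al., can admit smaller leading terms.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- M. Abeille, L. Faury, C. Calauzènes (2021). Instance-wise minimax-optimal algorithms for logistic bandits. *AISTATS*.
- A. Bakhtiari, A. Ayoub, S. Robertson, D. Janz, C. Szepesvári (2026). Eluder dimension: localise it! arXiv:2601.09825.
- A. Bhaskara, S. Mahabadi, A. Vakilian (2023). Tight bounds for volumetric spanners and applications. *NeurIPS*.
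- S. Bubeck, R. Munos, G. Stoltz (2009). Pure exploration in multi-armed bandits problems. *ALT*.
- S. Dong, T. Ma, B. Van Roy (2019). On the performance of Thompson sampling on logistic bandits. *COLT*.
- L. Faury, M. Abeille, C. Calauzènes, O. Fercoq (2020). Improved optimistic algorithms for logistic bandits. *ICML*.
- L. Faury, M. Abeille, K.-S. Jun, C. Calauzènes (2022). Jointly efficient and optimal algorithms for logistic bandits. *AISTATS*.
- S. Filippi, O. Cappé, A. Garivier, C. Szepesvári (2010). Parametric bandits: the generalized linear case. *NeurIPS*.
- K.-S. Jun, L. Jain, B. Mason, H. Nassif (2021). Improved confidence bounds for the linear logistic model and applications to bandits. *ICML*.
- J. Lee, S.-Y. Yun, K.-S. Jun (2024). A unified confidence sequence for generalized linear models, with applications to bandits. *NeurIPS*.
- S. Liu, A. Bakhtiari, A. Ayoub, B. Hao, C. Szepesvári (2026). Learning what to recommend: minimax optimal simple regret in logistic bandits. arXiv:2601.21167.
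- B. Mason, K.-S. Jun, L. Jain (2022). An experimental design approach for regret minimization in logistic bandits. *AAAI*.
- N. Rajaraman, Y. Han, J. Jiao, K. Ramchandran (2023). Statistical complexity and optimal algorithms for non-linear ridge bandits. arXiv:2302.06025.
- M. Sion (1958). On general minimax theorems. *Pacific Journal of Mathematics* 8.

## A Regret Analysis of NormScout (Theorem 3)

Call a scouting rule *reliable* if, at every call with $a_*\in B$, its list contains an action of mean at least $\rho$ with conditional probability at least $1-2e^{-\Lambda}$. Under the hypothesis of (i), the rule of NormScout is reliable: by Lemma 3 if $\rho\le p_0$, and trivially if $\rho\le\min_ap(a)$. Steps 1–4 assume $\rho\le1$. Steps 2–4 apply to any reliable rule that respects the budget.

**Step 1: The budget.** We use the determinant potential of Abbasi-Yadkori et al. (2011). Each acceptance multiplies $\det V$ by $1+\|b\|_{V^{-1}}^2\ge2$. After $N$ acceptances, the AM–GM inequality gives $2^N\le(1+N/(d\lambda))^d$. With $y=N/d$,

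$$2^y\le(1+y)/\lambda\le2\cdot2^{y/2}/\lambda.$$

Hence $N\le2d\log_2(2/\lambda)\le6d\Lambda-1$, and the loop runs at most $6d\Lambda$ times.

Stage 1 uses at most $6d\Lambda\cdot2d\cdot13\Lambda/\rho$ pulls, and Stage 2 at most $6(2^{16}+1)d^2\Lambda^2/\rho$. Their sum is below $2^{19}d^2\Lambda^2/\rho=T/2$. Stage 3 uses at most $T/2$ pulls. Since $\rho\le1$, we also have $n_3\ge T/(8d)$.

**Step 2: The search covers $a_*$.** Call the test of an action $b$ *correct* if, for both $q=p(b)$ and $q=1-p(b)$, the corresponding sample frequency $\hat q$ satisfies

$$q\ge\rho\ \Rightarrow\ \hat q\ge\rho/2,\qquad q<\rho/4\ \Rightarrow\ \hat q<\rho/2.$$

By the multiplicative Chernoff bounds, these implications fail with probability at most $e^{-n_1\rho/8}$ and $e^{-n_1\rho/12}$ respectively. At most one applies to each $q$, so a test is incorrect with conditional probability at most $2e^{-\Lambda}$.

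There are at most $T$ tests and at most $T$ calls to the rule. Outside an event of probability $4Te^{-\Lambda}$, all tests are correct and every call with $a_*\in B$ lists an action of mean at least $\rho$. Assume this from now on.

If Stage 1 recommends an action $b$, then $1-p(b)<\rho$. Thus $\mathfrak R<\rho$ and $1-\mu_*<\rho$, which gives (4).

Otherwise, each accepted action has $p(b_i)\ge\rho/4$ and $1-p(b_i)\ge\rho/4$, so its variance is at least $\rho/8$. Moreover, the loop cannot end while $a_*\in B$. Therefore $a_*\in D$.

**Step 3: Localization.** Apply Lemma 1 to Stage 2 with $x=\Lambda$ and $\sigma=\rho/8$. Here $\eta^2\le12\cdot7\cdot8/2^{16}<1/64$, so the errors satisfy $\|\xi\|\le1/8$ except with probability $e^{-\Lambda}$. We have

$$\hat\theta-\theta_*=V^{-1}\Big(\sum_i\xi_ib_i-\lambda\theta_*\Big).$$

Since $V\succeq\sum_ib_ib_i^\top$ and $V\succeq\lambda I$, every $a\in D$ satisfies

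$$|a^\top(\hat\theta-\theta_*)|\le\|a\|_{V^{-1}}\big(\|\xi\|+\sqrt\lambda\,S\big)\le\tfrac14.$$

Consequently

$$a_*\in G\subseteq\{a:a^\top\theta_*\ge z_*-1\}. \tag{5}$$

The total failure probability so far is at most $5Te^{-\Lambda}\le\delta/20$.

**Step 4: Refinement.** Condition on a history for which (5) holds. By (1), each $g_i$ has variance at least $1/(e\kappa_*)$. For $a\in G$, let $w_i=g_i^\top W^+a$. Then $a=\sum_iw_ig_i$ and $\|w\|=\|a\|_{W^+}\le1$. If $\xi$ now denotes the errors in Stage 3, the estimated logit of $a$ has error $|w^\top\xi|\le\|\xi\|$.

Fix $x>0$ and put

$$\eta^2=\frac{12e\kappa_*(2d+x)}{n_3}\le\frac{96e\,\kappa_*\,d(2d+x)}T.$$

If $\eta<1$, Lemma 1 gives $z_*-\hat a^\top\theta_*\le2\eta$ with probability at least $1-e^{-x}$. If $\eta\ge1$, the same inequality follows from (5). Since $\dot\mu\le e/\kappa_*$ on $[z_*-1,z_*]$, with conditional probability at least $1-e^{-x}$ we get

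$$\mathfrak R\le\frac{2e\eta}{\kappa_*}\le88\sqrt{\frac{d(2d+x)}{\kappa_*T}}. \tag{6}$$

Taking $x=\log(2/\delta)$ proves (i).

**Step 5: Parts (ii) and (iii).** If $\rho\le p_0$, then (ii) follows from (i) and $\kappa\ge\kappa_*$. If $\rho>p_0$, then $\mathfrak R\le\mu_*\le\rho\mu_*/p_0$, and (2) gives (ii).

In (iii), $\rho\le1/(2\sqrt{\kappa\kappa_*})$. We have $1/p_0\le2e^{(S+|z_*|)/2}\le2\sqrt{\kappa\kappa_*}$ and $1/(1-\mu_*)\le\kappa_*\le\sqrt{\kappa\kappa_*}$. Thus $\rho\le\min\{p_0,1-\mu_*\}$. Outside an event of probability $1/(20T)$, Stage 1 therefore makes no recommendation and (5) holds.

Integrating (6) over $x$ bounds the conditional second moment of $\mathfrak R$ by $88^2d(2d+1)/(\kappa_*T)$. Hence

$$\mathbb E\,\mathfrak R\le\frac{88\sqrt3\,d}{\sqrt{\kappa_*T}}+\frac1{20T}.$$

Since $T\ge\kappa_*$, this proves (iii). ∎

## B Regret Analysis of MixScout (Theorem 4)

**Proof of Lemma 4.** Let $\Theta=\{\theta\in\mathbb B_d(S):\max_{a\in B}a^\top\theta\ge z\}$, which we may assume is nonempty. Put $m=(z-S)/2$ and $\Delta=(z+S)/2$.

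The payoff $\iint\mu(a^\top\theta)\,\pi(da)\,\omega(d\theta)$ is bilinear and weakly continuous in each argument, and $\mathcal M_1(B)$ is compact and convex. By Sion's (1958) minimax theorem, it suffices to find, for each finitely supported $\omega\in\mathcal M_1(\Theta)$, a $\pi$ with payoff at least $\mathcal E_d/2$.

For each $\theta$ in the support of $\omega$, choose $a=a(\theta)\in B$ with $a^\top\theta\ge z$. Define vectors in $\mathbb R^{d+1}$ by

$$x=\Big(\frac{\sqrt S\,a+\theta/\sqrt S}2,\ h\Big),\qquad y=\Big(\frac{\sqrt S\,a-\theta/\sqrt S}2,\ h\Big),$$

where $h\ge0$ is chosen so that $\|x\|^2+\|y\|^2=S$. This is possible because the sum is at most $S$ when $h=0$. Since $\|x\|^2-\|y\|^2=a^\top\theta\ge z$, we have $\|x\|^2\ge\Delta$ and $\|y\|^2\le-m$. Write $x=\|x\|u$ with $u\in\mathbb S^d$.

For two support points $\theta,\theta'$, put $t=u^\top u'$. Then

$$\frac{a^\top\theta'+a'^\top\theta}2=x^\top x'-y^\top y'\ge\|x\|\|x'\|\,t-\|y\|\|y'\|\ge m+\Delta t.$$

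Both sides of the last inequality are affine in $t$, so it is enough to check $t=\pm1$. At $t=1$ it follows from the norm bounds. At $t=-1$ it reads $\|x\|\|x'\|+\|y\|\|y'\|\le S$, which is Cauchy–Schwarz.

Since $\mu$ is positive and increasing,

$$\mu(a^\top\theta')+\mu(a'^\top\theta)\ge\mu(m+\Delta u^\top u').$$

Averaging over independent $\theta,\theta'\sim\omega$ shows that the law of $a(\theta)$ has payoff at least $\mathcal E_d/2$. ∎

**Proof of Theorem 4.** We may assume $\rho\le1$ and that $z_\rho$ exists, since otherwise no pulls are made and $\rho>\mathcal E_d(z_*,S)/4$, a case handled below. The loop still runs at most $6d\Lambda$ times. Stage 1 now uses at most $6d\Lambda(2\Lambda+39\Lambda^2)/\rho\le246d\Lambda^3/\rho$ pulls. The first two stages again fit within $T/2$.

Suppose $\rho\le\mathcal E_d(z_*,S)/4$, so that $z_*\ge z_\rho$. If $a_*\in B$, Lemma 4 shows that each draw returns reward one with probability at least $2\rho$. Call such a success *good* if the drawn action has mean at least $\rho$, and *bad* otherwise. A draw is a bad success with probability at most $\rho$, hence a good success with probability at least $\rho$.

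Extend the draws to an infinite independent sequence. The first $\lceil\Lambda/\rho\rceil$ draws contain no good success with probability at most $e^{-\Lambda}$. The first $\lceil2\Lambda\rceil$ successes are all bad with probability at most $2^{-2\Lambda}\le e^{-\Lambda}$. If neither event occurs, the first good success is listed. The rule is thus reliable, and Steps 2–4 of Appendix A give (4).

Because $\mathcal E_d(z_*,S)\le\mu_*$, (4) implies the bound claimed for every $T$. If instead $\rho>\mathcal E_d(z_*,S)/4$, that bound follows from $\mathfrak R\le\mu_*$. The last inequality of the theorem is Lemma 2(b). ∎

## C Lower Bounds

### C.1 Proof of Theorem 1

Here $2\le\Delta\le S$ and $|m|\le S$, so $T\le n^2e^S$. The function $n\mapsto n-4S^2\log(16n^2e^S)$ increases for $n\ge8S^2$ and is positive at $n=40S^3$. Therefore

$$n\ge4\Delta^2\log(16T). \tag{7}$$

**Step 1: A clipped model.** Draw $v$ uniformly from $U$. Let $u_1,\dots,u_T$ index the played actions and let $u_{T+1}$ index the recommendation. Let $F$ be the event that $|\Delta u_t^\top v|\ge1$ for some $t\le T+1$.

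Consider an auxiliary model in which $a_u$ has logit $m+\psi(\Delta u^\top v)$, where $\psi$ is the projection onto $[-1,1]$. Trajectories outside $F$ use only actions on which the two models agree. So $F$ has the same probability $q$ in both. Outside $F$ the regret is at least $\mu(z)-\mu(m+1)$. It remains to show $q\le1/2$ in the clipped model.

**Step 2: The information in the history.** Let $H$ be the history, including the recommendation. Flipping one coordinate of $v$ changes each clipped logit by at most $2\Delta/n$, and all clipped logits lie in $[m-1,m+1]$. By (1) and the chain rule, the relative entropy between the two resulting laws of $H$ is at most

$$K=T\cdot\frac e2\,\dot\mu(m)\Big(\frac{2\Delta}n\Big)^2.$$

Convexity of relative entropy gives $I(v_i;H\mid v_{-i})\le K/2$. Since the coordinates of $v$ are independent,

$$I(v;H)\le\sum_{i=1}^nI(v_i;H\mid v_{-i})\le\frac{eT\dot\mu(m)\Delta^2}n.$$

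**Step 3: The information needed to leave the plateau.** Under the product of the marginal laws of $v$ and $H$, Hoeffding's inequality and (7) bound the probability of $F$ by

$$2(T+1)e^{-n/(2\Delta^2)}\le e^{-n/(4\Delta^2)}.$$

Data processing and the inequality $\mathrm{kl}(q,q')\ge q\log(1/q')-\log2$ give $qn/(4\Delta^2)\le I(v;H)+\log2$. Hence

$$q\le\frac{4eT\dot\mu(m)\Delta^4}{n^2}+\frac{4\Delta^2\log2}n\le\frac{4e}{44}+\frac14<\frac12.$$

For the final claim, take $m=(z-S)/2\le0$. Then $\dot\mu(m)\le p_0$. Since $\mu(x)/\mu(x+1)$ increases in $x$,

$$\frac{\mu(m+1)}{\mu(z)}\le\frac{\mu(m+1)}{\mu(m+2)}\le\frac{\mu(1)}{\mu(2)}<\frac56.\qquad∎$$

### C.2 Proof of Theorem 2

Take $m=(z-S)/2$. Let $\nu$ attain $\mathcal E$, and define the compact set

$$U=\Big\{u\in\mathbb S^{d-2}:\int\mu(m+\Delta u^\top v)\,\nu(dv)\le2\mathcal E\Big\}.$$

Markov's inequality gives $\nu(U)\ge1/2$. Draw $v$ from $\nu(\cdot\mid U)$. Every action $a_u$ with $u\in U$ then has prior mean reward at most $4\mathcal E$.

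Fix the learner's random seed and run it on all-zero rewards. The resulting actions and recommendation do not depend on $v$. The actual run departs from this one with probability at most $4T\mathcal E\le1/4$. By Markov's inequality, the recommendation of the all-zero run has mean at least $\mu(z)/2$ with probability at most $8\mathcal E/\mu(z)\le1/4$. Outside these two events, $\mathfrak R\ge\mu(z)/2$. Averaging over the seed and then choosing $v$ completes the proof. ∎

## D Sample Complexity (Theorem 5)

For the first upper bound, run MixScout with $\delta=1/3$ and $T=\lceil C\,\Gamma\log^3(S\Gamma)\rceil$. For large enough $C$, we have $\mathfrak r\le\epsilon$ and $\rho\le\min\{\epsilon,\mathcal E_d/4\}$, so Theorem 4 applies. The bound with $\Gamma'$ follows in the same way from Theorem 3(i).

For the lower bounds, note that $S\ge2$ and put $n=d-1$. Call $d$ *large* if $n\ge40S^3$. Otherwise $d^2\le CS^6$.

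**Step 1: The case $\epsilon\le\dot\mu(z)/22$.** This is the Assouad argument of Liu et al. Use (3) with $U=\{\pm n^{-1/2}\}^n$ and $\Delta=11\epsilon/\dot\mu(z)\le1/2$. All logits lie in $[z-1,z]$.

If $T\le n^2/(100e\,\dot\mu(z)\Delta^2)$, flipping one coordinate of $v$ changes the law of the history by at most $2eT\dot\mu(z)\Delta^2/n^2\le1/50$ in relative entropy. By Pinsker's inequality, each recommended sign is wrong with probability at least $0.45$ under the uniform prior.

At least $1/8$ of the signs are therefore wrong with probability at least $(0.45-0.125)/0.875>1/3$. On that event, $\mathfrak R\ge\dot\mu(z)\Delta/(4e)>\epsilon$. Thus $T^*\ge cd^2\dot\mu(z)/\epsilon^2\ge cd^2/\epsilon$.

**Step 2: The case $\epsilon>\dot\mu(z)/22$.** Now $\dot\mu(z)/\epsilon^2<22/\epsilon$. Also $1-\mu(z)=\dot\mu(z)/\mu(z)<0.022$, so $e^{-z}=\dot\mu(z)/\mu(z)^2\le24\epsilon$. Put $m=\log(1/(500\epsilon))$. Then $0<m\le z-2$, and

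$$\dot\mu(m)\le1-\mu(m)\le500\epsilon,\qquad \mu(z)-\mu(m+1)\ge\tfrac12e^{-m-1}-e^{-z}>\epsilon.$$

If $d$ is large, Theorem 1 gives $T^*\ge cd^2/(S^4\epsilon)$.

Otherwise, use (3) with two antipodal points and base level $(z+m)/2$. The two actions have logits $z$ and $m$ in an unknown order. Their means differ by at most $500\epsilon$, so the two laws of the history are within $500\epsilon T$ in total variation. For $T\le1/(2000\epsilon)$, the learner errs with probability at least $3/8$ under one order. Hence $T^*\ge c/\epsilon\ge c'd^2/(S^6\epsilon)$.

Steps 1 and 2 together give

$$T^*\ge cS^{-6}d^2\Big(\frac{\dot\mu(z)}{\epsilon^2}+\frac1\epsilon\Big), \tag{8}$$

with $S^{-4}$ in place of $S^{-6}$ when $d$ is large.

**Step 3: The search term.** If $d$ is large, Theorem 1 gives $T^*\ge cS^{-4}d^2e^{(S-z)/2}$. This completes the bound with $\Gamma'$. By Lemma 2(a), it also gives $T^*\ge cS^{-5}d^2/\mathcal E_d$.

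If $d$ is not large, use $d^2/\mathcal E_d\le49Sd^2/\mathcal E_{d-2}$, which follows from Lemma 2(b). When $\mathcal E_{d-2}\le\mu(z)/32$, Theorem 2 bounds the right side by $CS^7T^*$. Otherwise $\mathcal E_{d-2}>\epsilon$, and (8) gives the same bound. ∎

## E Technical Lemmas

**Proof of Lemma 1.** Let $p_i$ and $\hat p_i$ be the true and sample means, and put $Y_i=n\,\mathrm{kl}(\hat p_i,p_i)$. Chernoff's bound gives $\mathbb P(Y_i\ge y)\le\min\{1,2e^{-y}\}$. Integrating, $\mathbb Ee^{Y_i/2}\le\sqrt8$. By independence and Markov's inequality, with probability at least $1-e^{-x}$,

$$\sum_iY_i\le k\log8+2x\le3(k+x).$$

Let $h_i=\min\{1,|\mu^{-1}(\hat p_i)-\mu^{-1}(p_i)|\}$, with $h_i=1$ if $\hat p_i\in\{0,1\}$. By (1),

$$\mathrm{kl}(\hat p_i,p_i)\ge\sigma\int_0^{h_i}se^{-s}\,ds\ge\sigma(1-2/e)h_i^2\ge\sigma h_i^2/4.$$

Thus $\sum_ih_i^2\le\eta^2<1$. Every $h_i$ is then below one and equals $|\xi_i|$. ∎

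**Proof of Lemma 2.** Put $m=(z-S)/2$ and $\Delta=(z+S)/2\le S$. Let $u,u'$ be independent with law $\nu\in\mathcal M_1(\mathbb S^k)$.

(a) The variable $Y=\Delta(1-u^\top u')$ is nonnegative. Its mean is at most $\Delta$, because $\mathbb E\,u^\top u'=\|\mathbb Eu\|^2\ge0$. So $Y\le\Delta+1$ with probability at least $1/(1+\Delta)$. On that event the integrand $\mu(z-Y)$ is at least $\mu(m-1)\ge\mu(m)/e$.

(b) Write $u=(\cos\alpha,\,x\sin\alpha)$ with $\alpha\in[0,\pi]$ and $x\in\mathbb S^{k-1}$. Split $[0,\pi]$ into $J=\lceil\pi\sqrt S\rceil$ equal intervals, with $\nu$-masses $w_1,\dots,w_J$. If $\alpha,\alpha'$ lie in the same interval, then

$$u^\top u'=\cos(\alpha-\alpha')-\sin\alpha\sin\alpha'\,(1-x^\top x')\ge x^\top x'-\frac1{2S}.$$

Keeping only such pairs and using (1), the energy of $\nu$ is at least

$$e^{-1/2}\,\mathcal E_{k-1}\sum_jw_j^2\ge\frac{\mathcal E_{k-1}}{\sqrt e\,J}\ge\frac{\mathcal E_{k-1}}{7\sqrt S}.$$

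On $\mathbb S^0$ we have $\mathbb P(u=u')\ge1/2$, so $\mathcal E_0\ge\mu(z)/2$. Iterating gives the second claim.

(c) All logits are at most $z\le0$, where $e^x/2\le\mu(x)\le e^x$. The kernel $e^{\Delta u^\top u'}$ is positive semidefinite, so its energy is convex in $\nu$. The energy is also rotation invariant. Averaging over rotations shows that the uniform measure minimizes it. ∎

The last lemma is the local-search construction of volumetric spanners of Bhaskara et al. (2023). We include a proof with the constants used above.

**Lemma 5.** *Every nonempty compact $G\subset\mathbb R^d$ contains points $g_1,\dots,g_{2d}$, not necessarily distinct, such that $W=\sum_ig_ig_i^\top$ has range $\operatorname{span}G$ and $\|a\|_{W^+}\le1$ for all $a\in G$.*

*Proof.* Work in $\operatorname{span}G$, of dimension $r\le d$. The case $r=0$ is trivial. Choose the $g_i$ so that $\det W>0$ and no single replacement increases $\det W$ by a factor above $1+1/(4d)$. A maximizer of the determinant has this property.

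For $a\in G$, put $g_0=a$ and $W'=W+aa^\top$. By the matrix determinant lemma,

$$(2d+1-r)\det W'=\sum_{i=0}^{2d}\det(W'-g_ig_i^\top)\le(2d+1)\Big(1+\frac1{4d}\Big)\det W\le(2d+2)\det W.$$

Hence $1+\|a\|_{W^+}^2=\det W'/\det W\le2$. ∎
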